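# Near-Optimal Koopman Data-Driven Predictive Control of Control-Affine Systems without an Accurate Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies predictive control with a linear-in-control Koopman predictor for plants that no such predictor describes accurately. We consider locally Lipschitz control-affine systems with measured state, bounded state constraints, compact convex input constraints and a cost that is quadratic in the input. A multi-step predictor with Gaussian observables is fitted once, by least squares, to open-loop records weighted exponentially by their own costs. Online, the state is rounded to the nearest Gaussian centre, a convex program is solved, and its first input is held over many samples. We prove that this controller steers every state of bounded optimal cost arbitrarily close to a given target, with arbitrarily small excess cost and constraint violation. In particular, it practically stabilizes every asymptotically controllable plant of this class on compact sets. The result is asymptotic in the dictionary, the sampling rate and the amount of data. Two complementary results treat unweighted data for smooth driftless systems and input-output data for discrete-time systems.

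## I. INTRODUCTION

Linear-in-control Koopman model predictive control (MPC) lifts the state of a nonlinear plant through a set of observables and predicts the lifted state linearly, so that only a quadratic program (QP) is solved online [1]. De Jong, Breschi, Schoukens and Lazar [2] developed this idea into a data-driven predictive control (DPC) scheme intended for general nonlinear systems. They fit a multi-step predictor of the entire lifted state by least squares, penalize the entire lifted state in the QP, and derive an input-to-state stability bound in terms of the prediction error.

Such a bound is informative when the error is small. The other guarantees known to us for this model class also rest on accuracy. They assume error bounds compatible with a tube [3], a small proportional error near the equilibrium [4], an approximate linear embedding [5], or first-order matching at the equilibrium [6].

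Away from an equilibrium this accuracy is generally unattainable. The exact Koopman form has a state-dependent input matrix [7], and exact linear embeddings exist only for very special plants [8]. Under a mild controllability condition, an embedding that contains the state forces the plant to be affine [9]. The usual remedy is a bilinear model [10], which gives up the convexity of the online problem. This leaves open whether the linear scheme can provably control plants that it cannot model.

In this work we show that it can. We retain the multi-step least-squares fit and the lifted-state cost of [2], and give each record the weight $e^{-J/\varepsilon}$, where $J$ is its cost. The fitted input matrix averages the true input directions over the data. For Gaussian observables, these averages converge to quantities determined by the proximal subgradients of a value function, and the QP converts them into near-optimal inputs. Our main result, Theorem IV.2, covers locally Lipschitz control-affine plants with measured state and every initial state of bounded optimal cost. It assumes no error bound, stabilizable linearization or uniqueness of optimal trajectories. It does require fast sampling, a rounded state and a held input, and it gives no bound on the number of records.

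Several ingredients come from elsewhere. Exponential cost weights are the basis of path-integral control [11] and reward-weighted regression [12]. Closed-loop guarantees for online path-integral control, under a unique-minimizer assumption, appear in [13]. Gaussian averages were used to compute proximal points in [14], and our Lyapunov argument follows the inf-convolution method of [15]. The driftless result uses the integration by parts behind score matching [16] and the density argument of [17]; time-varying score feedback for driftless systems is studied in [18]. The new point is that a least-squares linear Koopman predictor and its QP carry out these constructions.

Section II states the problem. Section III determines what weighted least squares learns, and Section IV contains the closed-loop results. Section V gives an example.

*Notation and basic definitions:* We write $d_{\mathbb A}(x)$ for the distance from $x$ to a set $\mathbb A$, $\mathbb B_r$ for the closed ball of radius $r$ about the origin, and $P_{\mathbb U}$ for the Euclidean projection onto $\mathbb U$. The symbol $\dagger$ denotes the pseudoinverse, and $\operatorname{col}$ stacks its arguments.

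## II. PRELIMINARIES & PROBLEM STATEMENT

The plant is

$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

The state is measured, while $f$ and $G=[g_1\ \cdots\ g_m]$ are unknown. We are given constraint sets $\mathbb X$ and $\mathbb U$, a target $\mathbb T\subseteq\mathbb X$, and a stage cost $l(x,u)=q(x)+\frac12\|u\|^2$. For $a\ge0$, let $q_a:=\inf\{q(x):d_{\mathbb T}(x)>a\}$.

**Assumption II.1.** The maps $f$, $G$ and $q\ge0$ are locally Lipschitz, and $q_0>0$. The set $\mathbb X$ is bounded, $\mathbb T$ is closed and nonempty, and $\mathbb U$ is compact and convex with the origin in its interior.

Let $V^*(x)$ be the infimum of $\int l\,dt$ over all trajectories that start at $x$, stay in $\mathbb X$, use measurable inputs in $\mathbb U$ and end in $\mathbb T$. If there is no such trajectory, $V^*(x)=\infty$.

**Remark II.2.** Let $e(x,u)$ be the error made in predicting the state after one sampling period $h$ by any expression $\psi(x)+\Gamma u$. Then

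$$e(x,u)-e(x,0)-e(x',u)+e(x',0)=h\,(G(x)-G(x'))u+O(h^2).$$

Unless $G$ is constant, the worst-case error therefore has the same order as the motion itself, whatever the observables.

### A. Problem Statement

**Problem II.3.** From open-loop data, compute one linear-in-control predictor by least squares such that the associated predictive controller nearly attains $V^*$ from every state in a given sublevel set of $V^*$.

## III. WEIGHTED MULTI-STEP LEARNING OF THE KOOPMAN PREDICTION MATRICES

Fix any horizon $N\ge1$ and Gaussian observables with distinct centres,

$$\varphi_j(x)=\exp\big(-\|x-c_j\|^2/(2\sigma^2)\big),\qquad \varphi=\operatorname{col}(\varphi_1,\dots,\varphi_L).$$

A data column consists of inputs $u_0,\dots,u_{N-1}$, each held for time $h$, the sampled states $x_0,\dots,x_N$, and a weight $w>0$. Collect $\varphi(x_0)$ in $\mathbf Z_p$, the inputs in $\mathbf U_f$, and $\operatorname{col}(\varphi(x_1),\dots,\varphi(x_N))$ in $\mathbf Z_f$. Let $\mathbf W$ be the diagonal matrix of weights, normalized to unit trace. The prediction matrices are

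$$[\Psi\ \ \Gamma]=\mathbf Z_f\mathbf W^{1/2}\left(\begin{bmatrix}\mathbf Z_p\\ \mathbf U_f\end{bmatrix}\mathbf W^{1/2}\right)^{\dagger}. \tag{2}$$

For equal weights this is the estimator of [2]. Given $z_0$, the controller solves

$$\min_{\mathbf u\in\mathbb U^N}\ \sum_{j=1}^N z_j^\top Q_jz_j+\sum_{i=0}^{N-1}u_i^\top Ru_i
\quad\text{subject to}\quad \operatorname{col}(z_1,\dots,z_N)=\Psi z_0+\Gamma\mathbf u. \tag{3}$$

This problem is convex and always feasible, and it is a QP when $\mathbb U$ is a polytope. We denote its first optimal input by $\kappa(z_0)$.

The data consist of $M$ independent, identically distributed records, each supplying the same number of columns. The *weighted law* is the distribution of a column, multiplied by $w$ and renormalized.

**Lemma III.1.** Let $f$ and $G$ be bounded and Lipschitz, and let the weights be bounded and the inputs lie in $\mathbb U$. Suppose that, as $h\to0$, the weighted law of $(x_0,\mathbf u)$ converges weakly to $\mu\otimes\pi^{\otimes N}$. Here $\mu$ has a density, and $\pi$ has zero mean and covariance $\Sigma\succ0$. Take the limits $M\to\infty$, almost surely, and then $h\to0$. If $R=(Nh/\gamma)I$ with $\gamma>0$ and $Q_j\to\bar Q$ for all $j$, then

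$$\kappa(z_0)\to P_{\mathbb U}(-\gamma B^\top\bar Qz_0),\qquad B:=\int D\varphi(y)\,G(y)\,d\mu(y), \tag{4}$$

uniformly for bounded $z_0$.

*Proof:* By the law of large numbers, the weighted sample moments converge to the moments of the weighted law. As $h\to0$, the second-moment matrix of $\operatorname{col}(\varphi(x_0),\mathbf u)$ tends to the block diagonal matrix with blocks $\int\varphi\varphi^\top d\mu,\Sigma,\dots,\Sigma$. This matrix is invertible because distinct Gaussians are analytic and linearly independent. Moreover, uniformly over columns,

$$\frac{\varphi(x_j)-\varphi(x_0)}h=D\varphi(x_0)\sum_{i<j}\big(f(x_0)+G(x_0)u_i\big)+O(h).$$

The cross moment of this vector with $u_i$ tends to $B\Sigma$ if $i<j$ and to zero otherwise. Regressing $\varphi(x_0)$ itself gives the coefficients $[I\ \ 0]$. Hence every block of $\Psi$ tends to $I$. The block of $\Gamma/h$ mapping $u_i$ to $z_j$ tends to $B$ if $i<j$ and to zero otherwise.

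Subtract from the objective in (3) its value at $\mathbf u=0$ and divide by $2Nh$. The result converges uniformly to

$$\sum_{i=0}^{N-1}\Big[\Big(1-\frac iN\Big)z_0^\top\bar QBu_i+\frac{\|u_i\|^2}{2\gamma}\Big].$$

This function is strongly convex and separable, so the minimizers converge and (4) follows. ∎

**Remark III.2.** If $\mu$ has a smooth, decaying density $\rho$, integration by parts gives $B_{ji}=-\int\varphi_j\operatorname{div}(\rho g_i)\,dy$. Thus row $j$ of the constant matrix $B$ records how the data density varies along the true input directions near $c_j$. The weights allow us to shape this density.

### A. Experiment and weights

Let $\Omega$ be a closed ball containing $\{d_{\mathbb X}\le2\}$. Each record is generated as follows.

1. Draw $x_0$ uniformly from $\Omega$.
2. Apply $N$ independent inputs, each for time $h$, drawn uniformly from a ball in $\mathbb U$ centred at the origin. This produces one column.
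3. Continue with $K$ independent input steps, with amplitudes uniform on $\mathbb U$ and durations uniform on $[0,1]$.

Let $\theta\in\Theta:=(\mathbb U\times[0,1])^K$ collect the amplitudes and durations. Write $(y(t),v(t))$, $0\le t\le t_f$, for the state and input generated by $\theta$ from $y$. For a penalty $\Lambda>0$, define

$$J(y,\theta):=\min\Big\{\Lambda,\ \int_0^{t_f}l(y(t),v(t))\,dt+\Lambda\max\big\{d_{\mathbb T}(y(t_f)),\ \max_t d_{\mathbb X}(y(t))\big\}\Big\}.$$

The column receives the weight

$$w=\exp\big(-J(x_N,\theta)/\varepsilon\big), \tag{5}$$

which is computed from the record alone.

The third phase can be aborted as soon as $d_{\mathbb X}\ge1$, since then $J=\Lambda$. For small $h$, only the values of $f$, $G$ and $q$ on $\Omega+\mathbb B_1$ therefore affect the data. The closed-loop trajectories considered below also stay in this set. In the proofs we may thus take these maps bounded and globally Lipschitz.

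**Lemma III.3.** Under Assumption II.1, the function $V(y):=\min_\theta J(y,\theta)$ has the following properties.

(a) It is Lipschitz, with a constant $L_V$ that depends on $\Lambda$ and $K$.

(b) If $V(y)<\Lambda$, a minimizing trajectory stays within $V(y)/\Lambda$ of $\mathbb X$, ends within $V(y)/\Lambda$ of $\mathbb T$, and satisfies

$$V(y(t))\le V(y)-\int_0^tl(y(s),v(s))\,ds,\qquad 0\le t\le t_f. \tag{6}$$

(c) Given $\bar V$, $\Lambda$ and $\eta\in(0,1]$, for all large $K$ we have $V\le V^*+\eta$ on $\{V^*\le\bar V\}$.

*Proof:* The function $J$ is continuous. By Gronwall's inequality it is Lipschitz in $y$ uniformly in $\theta$, which gives (a). The distance bounds in (b) follow from the definition of $J$. The tail of a step signal belongs to $\Theta$, since zero durations are allowed, and its penalty is no larger. This gives (6).

For (c), take an admissible trajectory $(x,u)$ with cost at most $V^*+\eta/2$, stopped when it first meets $\mathbb T$. Its duration is at most $(\bar V+1)/q_0$. Replace $u$ by its averages $\tilde u$ over $K$ equal subintervals. For large $K$ this is a signal in $\Theta$, and its energy is no larger than that of $u$. Since $t\mapsto G(x(t))$ is Lipschitz, $\int_0^tG(x)(u-\tilde u)\,ds=O(1/K)$. By Gronwall's inequality the state changes by $O(1/K)$, uniformly over these trajectories. Hence $V\le V^*+\eta/2+O((1+\Lambda)/K)$. ∎

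### B. Observables and tuning

For a small $\alpha>0$, take as centres the points in $\Omega$ of a shifted cubic grid with mesh $\alpha^3$. Set

$$\sigma^2=\alpha\varepsilon,\qquad Q_j=\operatorname{diag}(\mathbf Z_p\mathbf W\mathbf 1)^{-1},\qquad R=(Nh/\varepsilon)I. \tag{7}$$

After rescaling each observable, $Q_j$ is the identity.

For the analysis only, define

$$V_\alpha(x):=\min_{y\in\mathbb R^n}\Big[V(y)+\frac{\|x-y\|^2}{2\alpha}\Big]. \tag{8}$$

Since $V$ is $L_V$-Lipschitz, so is $V_\alpha$, and every minimizer $y$ satisfies

$$\|x-y\|\le2L_V\alpha,\qquad V(y)\le V_\alpha(x)\le V(x)\le V_\alpha(x)+L_V^2\alpha/2. \tag{9}$$

**Lemma III.4.** Let Assumption II.1 hold and $2L_V\alpha\le1$. For almost every grid shift, (8) has a unique minimizer $y$ at each centre $c$. Put $\zeta:=(c-y)/\alpha$. If $d_{\mathbb X}(c)\le1$, then

$$\lim_{\varepsilon\to0}\ \lim_{h\to0}\ \lim_{M\to\infty}\kappa(\varphi(c))=P_{\mathbb U}\big(-G(y)^\top\zeta\big),$$

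where the innermost limit holds almost surely.

*Proof:* If $y$ is a minimizer at $c$, the function $x\mapsto V(y)+\|x-y\|^2/(2\alpha)$ touches $V_\alpha$ from above at $c$. Wherever $V_\alpha$ is differentiable, this forces $y=c-\alpha\nabla V_\alpha(c)$. By Rademacher's theorem, almost every shift places all centres at such points.

As $h\to0$, the weight (5) converges uniformly to $e^{-J(x_0,\theta)/\varepsilon}$. Lemma III.1 therefore applies with $\gamma=\varepsilon$, where $\mu$ is the first marginal of the density proportional to $e^{-J/\varepsilon}$ on $\Omega\times\Theta$. Since $\nabla\varphi_j(\xi)=-(\xi-c_j)\varphi_j(\xi)/(\alpha\varepsilon)$, column $j$ of $-\varepsilon B^\top\bar Q$ is

$$k_j=\frac1\alpha\,\mathbb E_j\big[G(\xi)^\top(\xi-c_j)\big].$$

Here $\mathbb E_j$ refers to the density on $\Omega\times\Theta$ proportional to

$$\exp\Big(-\frac1\varepsilon\Big[J(\xi,\theta)+\frac{\|\xi-c_j\|^2}{2\alpha}\Big]\Big).$$

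The bracket is continuous on a compact set, so this density concentrates on its minimizers as $\varepsilon\to0$. For $c_j=c$, (9) gives $y\in\Omega$, and hence every minimizer has $\xi=y$. Thus $k_j\to-G(y)^\top\zeta$. All the columns $k_i$ are bounded uniformly in $\varepsilon$, and $\varphi(c_j)$ tends to the $j$th unit vector. The claim follows from (4). ∎

## IV. KOOPMAN DATA-DRIVEN PREDICTIVE CONTROL WITH ROUNDED INITIAL STATE

Let $\tau:=\alpha^2$. At each update time $k\tau$, the controller finds a centre $c$ nearest to the measured state, solves (3) with $z_0=\varphi(c)$, and applies

$$u(t)=\kappa(\varphi(c)),\qquad k\tau\le t<(k+1)\tau. \tag{10}$$

In closed loop we allow measurement errors of norm at most $\alpha^3$ and an additive disturbance in (1) of norm at most $\alpha$.

There are finitely many centres. By Lemma III.4, choosing $\varepsilon$, then $h$, then $M$ therefore ensures

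$$\big\|\kappa(\varphi(c))-P_{\mathbb U}(-G(y)^\top\zeta)\big\|\le\alpha\quad\text{at every centre with } d_{\mathbb X}(c)\le1. \tag{11}$$

### A. Properties of the proposed scheme

We first show that $V_\alpha$ decreases along the true plant.

**Lemma IV.1.** Let Assumption II.1 hold. Fix $\bar V\ge0$, $\delta\in(0,1]$, $\Lambda\ge4(\bar V+2)/\delta$ and $K$. There is a constant $C$ such that the following holds for all small $\alpha$. If (11) holds, $V(x(k\tau))\le\bar V+1$ and $d_{\mathbb T}(x(k\tau))\ge\delta/2$, then

$$V_\alpha(x((k+1)\tau))\le V_\alpha(x(k\tau))-\int_{k\tau}^{(k+1)\tau}l(x,u)\,dt+C\alpha\tau. \tag{12}$$

*Proof:* Take $k=0$. All implicit constants below are independent of $\alpha$ and $x(0)$. Lemma III.3(b) gives $d_{\mathbb X}(x(0))\le1/4$. The selected centre therefore satisfies $c=x(0)+O(\alpha^3)$, and (11) applies to it. By (9), $\|\zeta\|\le2L_V$, $y=x(0)+O(\alpha)$ and $V(y)\le\bar V+2$.

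Let $(y(t),v(t))$ attain $V(y)$. This trajectory has bounded speed, starts at distance at least $\delta/2-O(\alpha)$ from $\mathbb T$, and ends within $\delta/4$ of $\mathbb T$. Hence $t_f>\tau$ for small $\alpha$. Let $\bar v\in\mathbb U$ be the mean of $v$ over $[0,\tau]$.

On this interval, both $x(t)$ and $y(t)$ remain within $O(\alpha)$ of $y$. Since $\alpha^3=\alpha\tau$,

$$x(\tau)-y(\tau)=\alpha\zeta+\tau G(y)(u-\bar v)+O(\alpha\tau).$$

Squaring and using $\tau^2/\alpha=\alpha\tau$ gives

$$\frac{\|x(\tau)-y(\tau)\|^2}{2\alpha}=\frac\alpha2\|\zeta\|^2+\tau\zeta^\top G(y)(u-\bar v)+O(\alpha\tau). \tag{13}$$

The projection in (11) minimizes $\zeta^\top G(y)u'+\frac12\|u'\|^2$ over $u'\in\mathbb U$. Together with Jensen's inequality, this yields

$$\tau\zeta^\top G(y)(u-\bar v)\le\frac12\int_0^\tau\big(\|v\|^2-\|u\|^2\big)\,dt+O(\alpha\tau). \tag{14}$$

Use $y(\tau)$ as a candidate in (8) at $x(\tau)$, and combine (6), (13) and (14). The energy of $v$ cancels, leaving

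$$V_\alpha(x(\tau))\le V(y)+\frac\alpha2\|\zeta\|^2-\int_0^\tau\Big(q(y(t))+\frac12\|u\|^2\Big)dt+O(\alpha\tau).$$

The first two terms sum to $V_\alpha(c)=V_\alpha(x(0))+O(\alpha\tau)$. Since $q(y(t))=q(x(t))+O(\alpha)$, (12) follows. ∎

We can now state the main result. Let $S$ be the maximum of $\|f(x)+G(x)u\|$ over $d_{\mathbb X}(x)\le1$ and $u\in\mathbb U$.

**Theorem IV.2.** Let Assumption II.1 hold, and fix $N\ge1$, $\bar V\ge0$ and $\delta\in(0,1]$. Choose, in this order, $\Lambda\ge4(\bar V+2)/\delta$, a sufficiently large $K$, a sufficiently small $\alpha$, a grid shift outside a null set, a sufficiently small $\varepsilon$ and a sufficiently small $h$.

Then, almost surely and for all sufficiently large $M$, the controller defined by (2), (3), (5), (7) and (10) has the following properties from every $x(0)$ with $V^*(x(0))\le\bar V$.

(i) There is a time $t_1\le(\bar V+\delta)/q_0$ with

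$$d_{\mathbb T}(x(t_1))\le\delta,\qquad \int_0^{t_1}l(x,u)\,dt\le V^*(x(0))+\delta.$$

(ii) On $[0,t_1]$ we have $u(t)\in\mathbb U$ and $d_{\mathbb X}(x(t))\le\delta$.

(iii) If $V^*\le\beta\le\bar V$ on $\{d_{\mathbb T}\le\delta\}$, then (ii) holds for all time, and

$$d_{\mathbb T}(x(t))\le a+S(\beta+\delta)/q_a\qquad\text{for all } t\ge t_1,\ a\ge\delta.$$

*Proof:* Put $\eta=\delta/4$ and choose $K$ by Lemma III.3(c). With $C$ from Lemma IV.1, let $\vartheta=C\alpha/q_0$. Take $\alpha$ small enough for Lemmas III.4 and IV.1, and also so that:

- $L_V^2\alpha/2\le\eta$;
- the state, $V$ and $V_\alpha$ each change by at most $\eta$ during one period $\tau$;
- $\vartheta<1$ and $(s+\eta)/(1-\vartheta)\le s+\delta$ for all $s\in[0,\bar V]$.

Choose the remaining parameters so that (11) holds.

Consider an update at which $V_\alpha\le\bar V+2\eta$. By (9), $V\le\bar V+1$ there. Lemma III.3(b) gives $d_{\mathbb X}\le\delta/4$ at the update, and hence $d_{\mathbb X}\le\delta/2$ throughout the following period. If also $d_{\mathbb T}\ge\delta/2$ at the update, the state stays outside $\mathbb T$ during that period, whose cost is thus at least $q_0\tau$. Then (12) gives

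$$V_\alpha(x((k+1)\tau))\le V_\alpha(x(k\tau))-(1-\vartheta)\int_{k\tau}^{(k+1)\tau}l\,dt. \tag{15}$$

Initially $V_\alpha\le V^*(x(0))+\eta$. By induction, (15) holds until the first update $t_1$ at which $d_{\mathbb T}<\delta/2$. Summing and using $V_\alpha\ge0$ bounds the cost by $V^*(x(0))+\delta$. Since $l\ge q_0$ before $t_1$, it also bounds $t_1$. This proves (i) and (ii).

Under the hypothesis of (iii), any update with $d_{\mathbb T}<\delta/2$ has $V_\alpha\le\beta+\eta$, so the next one has $V_\alpha\le\beta+2\eta$. At the other updates we use (15). By induction, $V_\alpha\le\beta+2\eta$ at every update from $t_1$ on. Hence (ii) persists, and $V(x(t))\le\beta+\delta$ for all $t\ge t_1$.

By Lemma III.3(b), a minimizing trajectory from such an $x(t)$ has speed at most $S$ and ends within $\delta$ of $\mathbb T$. It spends at most the time $(\beta+\delta)/q_a$ in $\{d_{\mathbb T}>a\}$. This gives the bound in (iii). ∎

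Practical stabilization now follows from asymptotic controllability alone.

**Corollary IV.3.** Let $f$, $G$ and $\mathbb U$ be as in Assumption II.1. Let $\mathbb X$ be a bounded open neighbourhood of the origin, and let $\mathbb X_0\subset\mathbb X$ be compact. Suppose that, with inputs in $\mathbb U$:

(a) every state in $\mathbb X_0$ can be steered arbitrarily close to the origin inside $\mathbb X$;

(b) for every $s>0$, all states sufficiently near the origin can be so steered inside $\mathbb B_s$.

Then, for every $\bar r>0$, the scheme can be tuned so that, almost surely for large $M$, all trajectories from $\mathbb X_0$ satisfy the constraints exactly and remain in $\mathbb B_{\bar r}$ after a common finite time. Trajectories starting sufficiently near the origin never leave $\mathbb B_{\bar r}$.

*Proof:* We may assume $\mathbb B_{\bar r}\subset\mathbb X$. By (b), choose $r\le\bar r/8$ such that $\mathbb B_{2r}$ can be steered into the interior of $\mathbb T:=\mathbb B_r$ without leaving the interior of $\mathbb B_{\bar r/4}$. Set $q=1+\lambda\,d_{\mathbb B_{\bar r/4}}$.

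By continuous dependence and compactness, finitely many input signals suffice to steer $\mathbb X_0$ and $\mathbb B_{2r}$ in this way. The resulting trajectories lie in a compact set $\mathbb X'\subset\mathbb X$. With $\mathbb X'$ as the constraint set, $V^*$ is bounded on $\mathbb X_0$. On $\mathbb B_{2r}$ it is bounded by a number $\beta$ independent of $\lambda$.

Apply Theorem IV.2 with $\delta\le\min(1,r)$ smaller than the distance from $\mathbb X'$ to the complement of $\mathbb X$. Taking $a=\bar r/2$ gives

$$\|x(t)\|\le r+\frac{\bar r}2+\frac{4S(\beta+1)}{\lambda\bar r},\qquad t\ge t_1.$$

The right-hand side is at most $\bar r$ for large $\lambda$. Finally, $t_1=0$ when $x(0)\in\mathbb B_r$. ∎

**Remark IV.4 (On the rounding).** Condition (a) is necessary for any controller, and some discontinuity in the feedback law is necessary too. For $\dot x=u$ in a planar domain with a hole, a continuous law with the properties in Corollary IV.3 would contract a loop around the hole to a point.

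**Remark IV.5 (On the horizon).** The prediction interval $Nh$ is short, and the look-ahead is supplied by the weights. For this reason the scheme needs neither the terminal set nor the interpolated initial state of [2].

### B. Unweighted data and driftless systems

For driftless plants, experiments that start near the target already produce a suitable density. No weights, rescaling, rounding or input holding are then needed, at the price of a small exceptional set of initial states.

**Theorem IV.6.** Let $f=0$, let $G$ be smooth and bounded together with all its derivatives, and let $\mathbb U$ be as in Assumption II.1. Suppose that every state can be steered to the origin.

Let each record start from a smooth density $\nu$ supported in the interior of $\mathbb B_r$, with $\nu(0)>0$. Excite it throughout with independent inputs as in phase 2 above, and use its first $\lfloor h^{-2}\rfloor$ Hankel columns with equal weights. Take the centres $\Delta\mathbb Z^n\cap\mathbb B_{1/\Delta}$, set $Q_j=I$ and $R=(Nh/\gamma)I$, and apply $\kappa(\varphi(x))$ at every sample.

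Fix a compact set $\mathbb X_0$ and $\delta>0$. Choose, in this order, $\sigma$ and $\Delta$ sufficiently small, a suitable $\gamma$, and $h$ sufficiently small. Then, almost surely for large $M$, the closed loop enters $\mathbb B_r$ from every initial state in $\mathbb X_0$ outside a set of Lebesgue measure at most $\delta$.

*Proof:* Write $\Sigma=2sI$ and regard the $g_i$ as differential operators. By Taylor expansion, one sample changes the expectation of a smooth test function $\phi$ by $h^2\mathcal L\phi+O(h^3)$, where $\mathcal L=s\sum_ig_i^2$. Diffusion approximation [19, Ch. 11] shows that Lemma III.1 applies with the density

$$\rho=\int_0^1p_t\,dt,\qquad \partial_tp_t=\mathcal L^*p_t=s\sum_i\operatorname{div}\big(g_i\operatorname{div}(p_tg_i)\big),\qquad p_0=\nu.$$

The Feynman–Kac formula gives $p_t(x)=\mathbb E\big[\nu(Y_t^x)\exp\int_0^t\omega(Y_{t'}^x)\,dt'\big]$. Here $\omega$ is smooth and bounded with bounded derivatives. The process $Y^x$ is a Stratonovich diffusion driven by the $g_i$, whose drift is a bounded smooth combination of the $g_i$.

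Hence $p_t$ is smooth, and $p_t$ and $\nabla p_t$ have Gaussian tails uniformly for $t\le1$. By the support theorem [20, Sec. VI.8], $Y_1^x$ lies with positive probability in every neighbourhood of every state reachable from $x$. Since the origin is reachable, $p_1>0$ everywhere.

Put $b_i=\operatorname{div}(\rho g_i)$ and $F=Gb$. The field $F$ is smooth, bounded and integrable, and

$$s\operatorname{div}F=\mathcal L^*\rho=p_1-\nu.$$

Let $\Phi_t$ be its flow, and let $E$ be the closed set of points whose forward orbits avoid the interior of $\mathbb B_r$. Then $\Phi_t(E)\subseteq E$ for $t\ge0$. For a smooth compactly supported $\chi\ge0$, differentiating $\int_{\Phi_t(E)}\chi$ at $t=0$ gives $\int_E\operatorname{div}(\chi F)\le0$. As $\nu=0$ on $E$,

$$\int_E\chi\,p_1\le s\int\|\nabla\chi\|\,\|F\|.$$

Replace $\chi(x)$ by $\chi(x/k)$, with $\chi(0)=1$, and let $k\to\infty$. This gives $\int_Ep_1=0$, so $E$ is a null set.

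Choose $\gamma_0>0$ such that $\gamma_0b$ takes values in $\mathbb U$, and set $\gamma=\gamma_0\Delta^n(2\pi\sigma^2)^{-n}$. By Remark III.2,

$$-\gamma B^\top\varphi(x)=\gamma\sum_j\varphi_j(x)\int\varphi_jb\,dy.$$

As $\Delta\to0$, this Riemann sum converges to $\gamma_0b$ convolved twice with a normalized Gaussian. As $\sigma\to0$, that convolution converges to $\gamma_0b$. Both limits are locally uniform. By Lemma III.1, the control law can therefore be made uniformly close to $\gamma_0b$ on any compact set.

Finally, choose a compact subset of $\mathbb X_0\setminus E$ that omits measure at most $\delta$. Its orbits under $\gamma_0F$ enter the interior of $\mathbb B_r$ within a common time and with a common margin. By Gronwall's inequality, the sampled closed loop also enters $\mathbb B_r$. ∎

Since the plant is driftless, switching off the input on arrival keeps it there. The theorem covers nonholonomic plants such as the unicycle.

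### C. Input-output observables

We finally return to the discrete-time setting of [2], where the observables act on a window of $T_{\rm ini}$ outputs and $T_{\rm ini}-1$ inputs. Here an exact finite-data identity holds, for an elementary reason: the future windows contain the inputs. The identity is related to the effect of quadratic regularization in linear DPC [21].

Suppose that the last $n_o$ outputs and $n_o-1$ inputs determine the state, and that $T_{\rm ini}\ge N+n_o$. Let $\mathbb A\subset\mathbb U$ be a finite set not contained in a hyperplane. From each state in a finite set $\mathbb S$, apply every input sequence in $\mathbb A^{T_{\rm ini}-1+N}$. Each experiment gives one column, with windows $\mathbf x_0,\dots,\mathbf x_N$ and last $N$ inputs $\mathbf u$.

**Proposition IV.7.** For these data, let $w>0$ depend only on $\mathbf u$ and the state at step $0$. Let the vectors $\varphi(\mathbf x)$ at distinct recorded windows be linearly independent. Take $R=0$, and let $Q_j$ be the pseudoinverse of the weighted second-moment matrix of $\varphi(\mathbf x_j)$. Then, at every recorded initial window, the unique solution of (3) is the weighted mean of $\mathbf u$ over the columns with that window.

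*Proof:* Let $\mathbb E$ denote the weighted average over columns, and $\Pi_j$ the conditional average given $\mathbf x_j$. Put $\tilde{\mathbf u}=\mathbf u-\Pi_0\mathbf u$ and $\Sigma_u=\mathbb E[\tilde{\mathbf u}\tilde{\mathbf u}^\top]\succ0$. For the plan $\Pi_0\mathbf u+\mathbf v$, least squares predicts

$$z_j=\Pi_0\varphi(\mathbf x_j)+\Gamma_j\mathbf v,\qquad \Gamma_j=\mathbb E[\varphi(\mathbf x_j)\tilde{\mathbf u}^\top]\Sigma_u^{-1}.$$

For windows recorded at step $j$, linear independence makes $\varphi(\mathbf x)^\top Q_j\varphi(\mathbf x')$ zero if $\mathbf x\ne\mathbf x'$, and the reciprocal of the total weight of $\mathbf x$ otherwise. Hence $\Gamma_j^\top Q_j\varphi(\mathbf x_j)=\Sigma_u^{-1}\Pi_j\tilde{\mathbf u}$.

The conditional average of $\tilde{\mathbf u}$ given the entire record up to step $j$ depends only on the state at step $0$ and on $u_0,\dots,u_{j-1}$. These are determined by $\mathbf x_j$, so that average equals $\Pi_j\tilde{\mathbf u}$. The tower property gives $\Pi_0\Pi_j\tilde{\mathbf u}=0$. Thus the objective has no term linear in $\mathbf v$.

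Since $\Pi_N\tilde{\mathbf u}=\tilde{\mathbf u}$, its quadratic term is at least $\mathbf v^\top\Sigma_u^{-1}\mathbf v$. The point $\mathbf v=0$ is feasible by convexity, and is therefore the unique minimizer. ∎

With equal weights and a symmetric $\mathbb A$, this controller returns zero at every recorded initial window, whatever the plant. With $w=e^{-J_N/\varepsilon}$, for any cost $J_N$ of the future inputs and outputs, its plan tends as $\varepsilon\to0$ to the minimizer of the true nonlinear cost over $\mathbb A^N$, whenever that minimizer is unique.

## V. ILLUSTRATIVE EXAMPLE

Consider $\dot x=xu$ with $\mathbb X=\mathbb U=[-1,1]$, $\mathbb T=[-r,r]$, $0<r<1$, and $q(x)=x^2/2$. We have $l\ge|\dot x|$, with equality for $u=-|x|$. Hence $V^*(x)=|x|-r$ on $\mathbb X\setminus\mathbb T$, and the optimal feedback is $u=-|x|$.

The linearization at the origin is not stabilizable, and a linear feedback gives $\dot x=kx^2$, which fails on one side of the origin. For symmetric data, the limiting least-squares input coefficient in the prediction of $x$ is $\int x\,d\mu=0$. To leading order, the fitted model asserts that the input does not move the state.

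Theorem IV.2 nevertheless applies. To see the mechanism, put $V^*$ in place of $V$ in (8). At a centre with $r+\alpha<|c|\le1$, the minimizer is $y=c-\alpha\operatorname{sign}c$, and $\zeta=\operatorname{sign}c$. The input in Lemma III.4 is then

$$-G(y)\zeta=-|c|+\alpha,$$

which is within $\alpha$ of the optimal input. The dependence of the input gain on the state, which the global average removes, is retained by the rows of $B$ belonging to the individual Gaussians.

## VI. CONCLUSIONS AND FUTURE WORKS

For control-affine plants with measured state and a cost quadratic in the input, the incompleteness of linear-in-control Koopman models does not prevent near-optimal control. With fast sampling, rounding and input holding, one weighted least-squares fit yields a convex controller that is near-optimal on an entire sublevel set of the optimal cost. What determines this controller is the distribution of the data, which the weights can shape without knowledge of the plant.

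### A. Future Works

Our results do not establish efficiency. The number of observables grows exponentially with the state dimension, and the random search over $K$ input steps may need very many records. Finite-sample bounds and adaptive experiments are the next questions. It also remains open whether Theorem IV.2 extends to output measurements, or to a controller updated at the identification rate.
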